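# Spurious Eigenvalues of the Time-Weighted Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-weighted logarithmic loss was proposed to let gradient descent learn unstable linear systems. We ask which eigenvalues a model can have when training with this loss stops at nonzero error. Suppose the data grow at rate $\lambda_*$ and oscillate at frequency $\pi\alpha_*$. For models governed by one mode, the unstable dominant eigenvalues of critical points accumulate, as the horizon $T$ grows, only on a comb of radial segments. Their frequencies $\pi\alpha$ satisfy $p\alpha\equiv\pm q\alpha_*\pmod 2$ with $p,q$ odd, and their growth rates are at most $\lambda_*/(pq)$. For almost every $\alpha_*$ this description is exact. With $K$ trajectories and any model order $n\ge2$, there are $T^{K+1-o(1)}$ or more spurious local minima near each point of the comb, including the true eigenvalue. If the parameters stay bounded, a gap opens: the learned growth rate is either asymptotically correct or below 55% of the true rate.

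## 1 Introduction

The dominant eigenvalue of an unstable system determines how fast its output grows and at what frequency it oscillates. Nar, Xue and Dai (2020) showed that gradient descent on the squared error needs exponentially small steps to learn such a system. They proposed comparing signed logarithms of the outputs, with weight $1/t^2$ at time $t$, and they assessed this loss by following the eigenvalues of the model during training.

Their theorems concern solutions with zero error. Three features of the loss become important away from these solutions:

1. The signed logarithm of a growing oscillation, divided by $t$, is nearly a square wave. Square waves of different frequencies can be correlated.
2. The loss changes abruptly whenever a late prediction changes sign, so its local minima cannot be read off from its long-horizon limit.
3. The amplitude of the model is fitted mainly to the early part of the trajectory, and its growth rate to all of it. The two fits can conflict.

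In this work, we determine which unstable eigenvalues these effects can produce.

### 1.1 Our contributions

1. We identify the set on which the dominant eigenvalues of spurious local minima accumulate, for models governed by one mode. It is an explicit comb that depends neither on the model order nor on the number of trajectories. In particular, no fixed amount of overparameterization removes these minima.
2. For models with two states, we prove that a continuous path between two teeth of the comb passes through a model that is asymptotically no better than predicting zero.
3. We show that nearly correct spurious eigenvalues require unbounded parameters. With bounded parameters, a wrong growth rate is less than $(1+2\sqrt2)/7$ times the true one, and at most one third of it for a single trajectory.

### 1.2 Related works

Nar et al. (2020) give necessary conditions on the step size at global minima, and do not analyze other critical points. Hardt, Ma and Recht (2018) prove convergence of projected stochastic gradient descent on the squared error for a class of stable systems, and enlarge this class by overparameterization.

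Several works study how trajectory losses deteriorate with the horizon. Ribeiro et al. (2020) bound their smoothness constants, and Farenga and Manzoni (2026) compute the degeneration explicitly in a simple linear setting. Aceituno et al. (2025) count extrema along line segments and note that these need not be local minima in the full parameter space. Lange, Brunton and Kutz (2021) use the Fourier transform to avoid local minima when fitting oscillators by least squares. We construct local minima in the full parameter space and give a matching restriction on their location. We know of no earlier result of either kind for the logarithmic loss.

The harmonics created by keeping only the sign of a sinusoid are familiar in one-bit frequency estimation (Høst-Madsen and Händel, 2000). The correlation formula in Lemma 1 is the classical Fourier computation for square waves. Sign changes cut the phase–frequency plane along an arrangement of lines like the one used for digital straight segments (Dorst and Smeulders, 1984), and our minima lie near its vertices.

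## 2 Problem Formulation

We use the setting of the experiments of Nar et al.: discrete time and $K\ge1$ scalar output trajectories. A model of order $n$ has trainable parameters $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{1\times n}$ and $s_1,\dots,s_K\in\mathbb R^n$. Its outputs are $y_k(t)=CA^ts_k$, and its loss is

$$
L_T=\sum_{k=1}^K\sum_{t=1}^T\frac{\big(F(y_k(t))-F(x_k(t))\big)^2}{t^2},\qquad F(\xi)=\operatorname{sgn}(\xi)\log\Big(1+\frac{|\xi|}{\epsilon}\Big). \tag{1}
$$

Rescaling the data and $C$, we take $\epsilon=1$. Let $L_T^0$ be the loss of the zero predictor. A local minimum is *spurious* if it is not global.

We assume that

$$
x_k(t)=e^{\lambda_*t}\big(b_k\sin\pi\theta_k^*(t)+O(e^{-\gamma t})\big),\qquad \theta_k^*(t)=\phi_k^*+\alpha_*t, \tag{2}
$$

where $\lambda_*,b_k,\gamma>0$ and $\alpha_*$ is irrational. This covers systems of any dimension whose outputs are dominated by a simple pair of eigenvalues $e^{\lambda_*\pm i\pi\alpha_*}$. It also allows bounded measurement noise.

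Suppose that $A$ has a simple eigenvalue $e^{\lambda+i\pi\alpha}$ that exceeds in modulus all eigenvalues other than its conjugate, and that appears in every output. Then

$$
y_k(t)=e^{a_k+\lambda t}v_k(t),\qquad v_k(t)=\sin\pi\theta_k(t)+w_k(t),\qquad \theta_k(t)=\phi_k+\alpha t, \tag{3}
$$

where $w_k$ collects the other modes. A real eigenvalue corresponds to $\alpha\in\{0,1\}$ and $\phi_k=\pm\frac12$. Write $\|\theta\|$ for the distance from $\theta$ to $\mathbb Z$.

A sequence of such models, indexed by horizons $T\to\infty$, is **regular** if $(\lambda,\alpha)\to(\bar\lambda,\bar\alpha)$ with $\bar\lambda>0$ and, for some constants $B,\gamma>0$,

$$
|a_k|\le B\log T,\qquad |w_k(t)|\le T^Be^{-\gamma t},\qquad \|\theta_k(t)\|\ge T^{-B}\ \text{ for all but } o(T) \text{ times } t\le T.
$$

This is what we mean by being governed by one mode. The last condition is automatic if $\bar\alpha$ is irrational or the eigenvalue is real. We call $e^{\bar\lambda+i\pi\bar\alpha}$ the *limiting eigenvalue*. A regular sequence is **bounded** if moreover $|a_k|\le B$ and $|w_k(t)|\le Be^{-\gamma t}$.

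## 3 Eigenvalues Learned with Logarithmic Loss

Call $\alpha$ *resonant* if $p\alpha-q\alpha_*\in2\mathbb Z$ for some positive odd integers $p,q$. Since $\alpha_*$ is irrational, all integer solutions of this relation are then multiples of one positive odd pair, the *type* of $\alpha$. Define the comb

$$
\mathcal S=\Big\{e^{\lambda\pm i\pi\alpha}:\ \alpha\text{ is resonant of type }(p,q),\ \ 0<\lambda\le\frac{\lambda_*}{pq}\Big\}.
$$

The first theorem gives a necessary condition for training to stop at an unstable model.

**Theorem 1.** *The limiting eigenvalue of every regular sequence of critical points of $L_T$ belongs to $\mathcal S$. Along the sequence,*

$$
L_T/L_T^0\to1-(\bar\lambda/\lambda_*)^2 .
$$

*Proof.* See Appendix A. ∎

Such critical points therefore never overestimate the growth rate in the limit. For an example, take the true eigenvalues $1.2e^{\pm0.4i}$. The longest teeth at wrong frequencies reach modulus $1.2^{1/3}\approx1.063$. Their angles are $\pm1.2$, $\pm0.4/3$ and $\pm(2\pi\pm0.4)/3$.

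The next theorem shows that no part of the comb can be excluded. Its hypothesis holds for almost every $\alpha_*$.

**Theorem 2.** *Assume that $\|j\alpha_*\|\ge cj^{-\nu}$ for all integers $j\ge1$, for some $c>0$ and $\nu\ge1$. Fix $n\ge2$, $K\ge1$, $z\in\mathcal S$ and $\eta>0$. For all sufficiently large $T$, the loss $L_T$ has at least*

$$
T^{K+1}/(\log T)^{10\nu K+2}
$$

*spurious local minima with pairwise different outputs and with the following properties.*

1. *Each has a dominant eigenvalue within $\eta$ of $z$, and parameters of norm at most $T^\eta$.*
2. *Each has a neighborhood from which no continuous path of nonincreasing loss can approach the infimum of $L_T$.*
3. *Every sequence of these minima with $T\to\infty$ has a regular subsequence.*

*Proof.* See Appendix B. ∎

The construction uses a model whose signs agree with the data slightly better at early times than on average. Its fitted amplitude then grows like a small power of $T$. The model overshoots the first samples, so any early prediction that is near a zero crossing is pulled strongly toward it. This pull immobilizes the extra modes. It also presses the phase of each trajectory into a corner between two late sign changes, and crossing either of them increases the loss.

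**Corollary 1.** *Under the hypothesis of Theorem 2, and for every $n\ge2$ and $K\ge1$, the limiting eigenvalues of regular sequences of spurious local minima form a dense subset of $\mathcal S$. The corresponding limits of $L_T/L_T^0$ are dense in $[0,1]$.*

The individual traps are small. For two-state models, however, different teeth are separated by barriers of order $T$.

**Theorem 3.** *Let $n=2$, and fix an irrational $\omega$ such that neither $\omega$ nor $-\omega$ is resonant. Then $L_T\ge(1-o(1))L_T^0$, uniformly over all models with eigenvalues $re^{\pm i\pi\omega}$, $r\ge0$.*

*Proof.* See Appendix C. ∎

Such $\omega$ are dense. Once gradient flow brings a two-state oscillatory model below $(1-\eta)L_T^0$, its frequency can therefore change by only $o(1)$, whether or not that frequency is correct.

## 4 Learning with Bounded Parameters

The exponent $\eta$ in Theorem 2 can be arbitrarily small. Near the true eigenvalue, some growth of the parameters is nevertheless necessary.

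**Theorem 4.** *Consider a bounded regular sequence of critical points. Either its limiting eigenvalue is $e^{\lambda_*\pm i\pi\alpha_*}$, or*

$$
\bar\lambda\le\frac{\lambda_*}{3}\quad\text{if }K=1,\qquad\qquad \bar\lambda<\frac{1+2\sqrt2}{7}\,\lambda_*\quad\text{if }K\ge2 .
$$

*Proof.* See Appendix D. ∎

Together with Theorem 1, this gives a gap in the training error.

**Corollary 2.** *Along a bounded regular sequence of critical points, the limit of $L_T/L_T^0$ is either $0$ or larger than $0.7$. For $K=1$, it is either $0$ or at least $8/9$.*

## 5 Discussion

**Scope of the classification.** Theorems 1 and 4 concern regular sequences. They do not cover models with several competing modes of equal modulus, or with an exponentially small dominant amplitude. The minima in Theorem 2 are local minima with respect to all perturbations of $(A,C,s_1,\dots,s_K)$. We have not shown that the constants in Theorem 4 are optimal.

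**Random initialization.** Our results are asymptotic, and the horizon required in Theorem 2 may be very large. We do not estimate the probability of reaching a spurious minimum. The experiments of Nar et al. use 50 samples per trajectory and clipped stochastic gradients with momentum. Such updates can jump over barriers, so there is no conflict with their observations.

**Underestimated instability.** Every false eigenvalue in $\mathcal S$ makes the system look less unstable than it is. Theorem 1 also supplies a correction: along regular sequences of critical points, $\lambda/\sqrt{1-L_T/L_T^0}$ converges to $\lambda_*$, even when the learned frequency is wrong.

## 6 Conclusion

On growing oscillations, the time-weighted logarithmic loss has spurious minima along a comb of harmonics of the true frequency, at every model order $n\ge2$. Those with nearly correct eigenvalues require growing parameters. It remains open to describe models with several competing modes, and to determine which teeth stochastic training reaches.

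## Appendix A. Proof of Theorem 1

Throughout the appendices, $\ell=\log T$, and $c,c'$ are positive constants independent of $T$ that may change from line to line. We omit $k$ and $t$ when they are clear. Put

$$
X=\frac{F(x_k(t))}{t},\quad Y=\frac{F(y_k(t))}{t},\quad S(\theta)=\operatorname{sgn}\sin\pi\theta,\quad \Delta(\delta)=1-2\operatorname{dist}(\delta,2\mathbb Z).
$$

The array $X$ is bounded and $L_T=\sum(Y-X)^2$. A variation $\dot y$ of the outputs gives

$$
\dot L_T=\sum_{k,t}\frac2t\,(Y-X)\,\frac{\dot y}{1+|y|}. \tag{4}
$$

Call a bounded array $f_T(t)$ *negligible* if $\sum_{t\le T}f_T(t)=o(T)$ and $\sum_{t\le T}f_T(t)/t=o(\ell)$.

**Lemma 1.** *The array $|X-\lambda_*S(\theta^*)|$ is negligible. Moreover, let $\theta(t)=\phi+\alpha t$, where $\alpha\to\bar\alpha$ and $\phi$ depends arbitrarily on $T$.*

*(a) If $\bar\alpha$ is irrational and $f$ is 2-periodic and Riemann integrable, then $f(\theta)-\frac12\int_0^2f$ is negligible.*

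*(b) If $\bar\alpha$ has type $(p,q)$, then $S(\theta)X-\frac{\lambda_*}{pq}\Delta(p\theta-q\theta^*)$ is negligible.*

*(c) If neither $\bar\alpha$ nor $-\bar\alpha$ is resonant, then $\sum_{t\le T}S(\theta)X=o(T)$.*

*Proof.* A bounded array is negligible if, for each $\varepsilon>0$, there is an $N$ such that its averages over $N$ consecutive times are at most $\varepsilon$ in modulus for large $T$. On such a window, $\theta$ follows the rotation by $\bar\alpha$ up to $o(1)$. Equidistribution of an irrational rotation is uniform in the starting point. This proves (a) for continuous $f$, and then for Riemann integrable $f$ by approximation from above and below.

By (2), $X-\lambda_*S(\theta^*)\to0$ along the times with $\|\theta^*\|\ge\varepsilon$. Applying (a) to $\theta^*$ proves the first assertion. We may therefore replace $X$ by $\lambda_*S(\theta^*)$.

Let $\bar\alpha$ be irrational. By (a), replacing $S$ with a Fejér mean of its Fourier series $\frac{2}{i\pi}\sum_{j\text{ odd}}e^{i\pi j\theta}/j$ changes both normalized sums by an arbitrarily small amount. A character $e^{i\pi(j\theta-j'\theta^*)}$ has window averages $O(1/N)$ unless $j\bar\alpha-j'\alpha_*\in2\mathbb Z$. In case (c), no odd pair satisfies this relation. In case (b), as the degree of the Fejér mean grows, the sum of the surviving terms converges uniformly to

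$$
\frac4{\pi^2pq}\sum_{j\text{ odd}}\frac{e^{i\pi j(p\theta-q\theta^*)}}{j^2}=\frac{\Delta(p\theta-q\theta^*)}{pq}.
$$

Finally, let $\bar\alpha$ be rational, with $D\bar\alpha\in2\mathbb Z$ for an integer $D\ge1$. Along a residue class modulo $D$, the phase $\theta$ advances modulo 2 by $o(1)$ per step. The class thus splits into $o(T)$ runs on which $S(\theta)$ is constant. On a run of length $N$, equidistribution gives $|\sum S(\theta^*)|\le\varepsilon N+O_\varepsilon(1)$. Summing over the runs completes (c). ∎

Along a regular sequence, $|Y|=O(1+\ell/t)$, so the times $t\le\ell^2$ contribute $o(T)$ to the sums below. At all but $o(T)$ of the remaining times,

$$
Y=\bar\lambda S(\theta)+o(1),\qquad \frac{y}{1+|y|}=S(\theta)+o(1).
$$

Scaling $A$ gives the variation $\dot y=ty$. At a critical point, (4) therefore yields

$$
\bar\lambda=\frac1{KT}\sum_{k,t}S(\theta)X+o(1). \tag{5}
$$

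Since $\bar\lambda>0$, Lemma 1(c) shows that $\bar\alpha$ or $-\bar\alpha$ is resonant. Replacing $\theta_k$ by $1-\theta_k$ if necessary, we may assume that $\bar\alpha$ has type $(p,q)$. Lemma 1(b) then gives $\bar\lambda\le\lambda_*/(pq)$.

Also, $L_T^0=KT\lambda_*^2+o(T)$. Expanding the square in $L_T$ and using (5) gives $L_T=KT(\lambda_*^2-\bar\lambda^2)+o(T)$. ∎

## Appendix B. Proof of Theorem 2

We construct many disjoint compact sets of models, on each of which all minimizers of the loss are interior. We use two classical facts.

- For irrational $\alpha$, the numbers $Q\alpha$, with $Q$ ranging over the primes, are equidistributed modulo 1 (Vinogradov, 1954).
- If $\|j\alpha\|\ge cj^{-\nu}$ for all $j\ge1$, then any $N$ consecutive points of an orbit of the rotation by $\alpha$ modulo 1 have discrepancy $O(N^{-c'})$ (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2).

**Lemma 2.** *For $0<d<\frac12$, let $I_d(x)=\int_{-d}^x(\Delta(s)-\Delta(d))\,ds$. This function has a unique zero $x_d$ in $(d,2-d)$, and $x_d=(1+\sqrt2)d$ if $d\le\sqrt2-1$. If $d<\frac13$, then $I_d$ is positive on $(-d,x_d)$, negative on $(x_d,\infty)$, and attains its maximum over $[-d,\infty)$ only at $d$.*

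*Proof.* The function increases from $0$ to $2d^2$ on $[-d,d]$, and decreases strictly to $4d-2$ on $[d,2-d]$. It satisfies $I_d(x+2)=I_d(x)+4d-2$, and equals $2d^2-(x-d)^2$ on $[0,1]$. For $d<\frac13$, its next local maximum is $2d^2+4d-2<0$. ∎

### B.1 Choosing the phase drift

By density and conjugation, we may assume $z=e^{\bar\lambda+i\pi\bar\alpha}$, where $\bar\alpha$ has type $(p,q)$ and $0<\bar\lambda<\mu:=\lambda_*/(pq)$. We may also assume $\eta<1$. Write $p\bar\alpha-q\alpha_*=2g$ with $g\in\mathbb Z$. Since $p\|j\bar\alpha\|\ge\|qj\alpha_*\|$, the Diophantine hypothesis holds for $\bar\alpha$ with the same $\nu$.

Define $d\in(0,\frac12)$ by $\mu\Delta(d)=\bar\lambda$, and put $u_0=d+x_d$. Lemma 2 gives $2d<u_0<\min(2,5d)$. For $(d_1,\dots,d_K,u)$ near $(d,\dots,d,u_0)$, set

$$
\lambda^\circ=\frac\mu K\sum_k\int_0^1\Delta(us-d_k)\,ds,\qquad \beta_k=\mu\Delta(d_k)-\lambda^\circ .
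$$

At the base point, $\lambda^\circ=\bar\lambda$, $\beta=0$, and $\partial_u\lambda^\circ=\mu(\Delta(x_d)-\Delta(d))/u_0\ne0$. Also $\beta_1-\beta_k=2\mu(d_k-d_1)$. The map to $\beta\in\mathbb R^K$ is therefore a submersion there.

Consequently, arbitrarily near the base point, there are a closed ball $\mathcal D$ and a closed interval $J$, both with nonempty interior, such that on $\mathcal D\times J$

$$
0<\beta_1<\frac{\eta}{2n^2},\qquad 0<6n^2\beta_k<\beta_1\quad(k\ge2), \tag{6}
$$

$$
us-d_k\in(-1,0)\ \text{ for } s\in[0,0.05],\qquad us-d_k\in(0,1)\ \text{ for } s\in[0.55,0.65]. \tag{7}
$$

Here (7) follows from the bounds on $u_0$. We choose these sets close enough to the base point that $|\lambda-\lambda^\circ|\le\beta_1$ implies $0<\lambda<\lambda_*$ and $|e^\lambda-e^{\bar\lambda}|<\eta/2$.

### B.2 Pinning the other modes

We use models (3) with

$$
w_k(t)=\sum_{j=1}^{n-2}f_{kj}r_j^t,\qquad r_j\in(0,1)\text{ distinct}.
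$$

Choose $\phi^0$ such that $(q\phi_k^*-p\phi_k^0)_k$ is interior to $\mathcal D$. We claim that there are sets of times $Z_k$ for which the values $\zeta_k=(v_k(t))_{t\in Z_k}$ can replace $(f,r)$ as analytic coordinates near $(\phi,\alpha,\zeta)=(\phi^0,\bar\alpha,0)$. For $n=2$, take these sets empty.

For $n>2$, consider the map

$$
(f_1,\rho)\mapsto\Big(\sum_jf_{1j}e^{-\rho_ji}\Big)_{i=1}^{2n-4}\qquad\text{at } f_{1j}=\tfrac1{n-2},\ \rho_j=j.
$$

Its values lie in $(0,1)$. Its Jacobian is invertible, because a nonzero sum of $n-2$ real exponentials with affine coefficients has at most $2n-5$ real zeros.

For large $N$, irrationality of $\bar\alpha$ provides, for each $i$, an integer $t$ with $t/N$ close to $i$ and with $-\sin\pi(\phi_1^0+\bar\alpha t)$ close to the $i$-th value of the map. Let $Z_1$ consist of these integers, and put $r_j=e^{-\rho_j/N}$. The implicit function theorem gives a solution of $v_1|_{Z_1}=0$ with invertible Jacobian in $(f_1,r)$. For $k\ge2$, take $Z_k=\{1,\dots,n-2\}$ and solve a Vandermonde system for $f_k$. This proves the claim.

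In these coordinates, $v_k$ depends on $\zeta$ only through $\zeta_1$ and $\zeta_k$. On a small neighborhood, $w_k(t)$ and its first derivatives are $O(e^{-\gamma t})$ for some $\gamma>0$.

Fix $\alpha=\bar\alpha$ and $\zeta=0$, and let $\phi$ range over a small ball around $\phi^0$. Let $Z_k'\supseteq Z_k$ be the set of times at which $v_k(t)$ vanishes identically in $\phi$. We call these samples *pinned*.

For large $t$, we have $|\partial_{\phi_k}v_k(t)|\ge1$ wherever $|\sin\pi\theta_k(t)|\le\frac12$. Hence $Z_k'$ is finite, and the set $\{\phi:|v_k(t)|<t^{-2}\}$ has measure $O(t^{-2})$. By analyticity and the Borel–Cantelli lemma, we can fix $\bar\phi$ in the ball such that

$$
|v_k(t)|\ge ct^{-2}\quad\text{for all } t\notin Z_k',\qquad\text{at }(\phi,\alpha,\zeta)=(\bar\phi,\bar\alpha,0). \tag{8}
$$

From now on, $d_k=q\phi_k^*-p\bar\phi_k$, so that $(d_k)\in\mathcal D$. Put $W_k=\sum_{t\notin Z_k'}t^{-2}$. A nonzero recurrence sequence of order $n$ cannot vanish at all of $1,\dots,n$, so $n^{-2}\le W_k<2$. Nothing chosen so far depends on $T$.

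### B.3 Choosing the corners

By Vinogradov's theorem and the prime number theorem, at least $cT/\ell$ primes $Q\in[0.55T,0.6T]$ admit an integer $P$ with

$$
\alpha^\circ=P/Q,\qquad u:=pT(\alpha^\circ-\bar\alpha)\in J.
$$

Indeed, once $Q/T$ is restricted to a short interval, it suffices that $Q\bar\alpha$ lie in a fixed interval modulo 1. Fix such a fraction. It is reduced for large $T$.

Put $h=\ell^{-10\nu}$. By the discrepancy bound, choose integers $\tau_k\in[\ell^{1/2},2\ell^{1/2}]$ and $i_k$ with $\bar\phi_k+\bar\alpha\tau_k-i_k=O(\ell^{-c})$. We call the sample at $\tau_k$ the *anchor* of trajectory $k$.

For integers $t_k\in[0.01T,0.05T]$ and $m_k$, let

$$
\theta_k^\circ(t)=m_k+(t-t_k)\alpha^\circ,\qquad \phi_k^\circ=\theta_k^\circ(0).
$$

Within $[1,T]$, this phase is an integer exactly at $t_k$ and $t_k+Q$. We call these two samples *walls*. We require

$$
\theta_k^\circ(\tau_k)-i_k\in[h,2h]. \tag{9}
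$$

Then $\phi_k^\circ=\bar\phi_k+O(\ell^{-c})$ and, uniformly for $t\le T$,

$$
p\theta_k^\circ(t)-q\theta_k^*(t)=2gt+ut/T-d_k+o(1). \tag{10}
$$

**Signs at the walls.** Let $\chi(t,m)=\frac{p-q}{2}m-gt$. This map is onto modulo $q$. Otherwise an odd prime would divide $p$, $q$ and $g$, contradicting the definition of type. When $\theta_k^\circ(t)=m\in\mathbb Z$, equation (10) becomes

$$
\theta_k^*(t)-m=\frac{2\chi(t,m)-(ut/T-d_k)}q+o(1).
$$

By (7), this number stays away from the integers at both walls. With $\chi_0=\chi(t_k,m_k)$, the two values of $S(\theta_k^*-m)$ are

$$
S\Big(\frac{2\chi_0+1/2}{q}\Big)\qquad\text{and}\qquad S\Big(\frac{2\chi_0+2\chi(Q,P)-1/2}{q}\Big).
$$

Summed over $\chi_0$ modulo $q$, these expressions give $1$ and $-1$, respectively. Some residue therefore makes the first equal to $1$ and the second equal to $-1$. Restrict $(t_k,m_k)$ to one corresponding class modulo $q$. Then

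$$
(-1)^{m_k}X_k(t_k)=\lambda_*+o(1),\qquad (-1)^{m_k+P}X_k(t_k+Q)=-\lambda_*+o(1). \tag{11}
$$

**Number of choices.** Within this class, write $t_k=t_0+qt'$. Condition (9) asks that $t'\alpha^\circ$ lie in an interval of length $h/q$ modulo 1. On blocks of $\lfloor T^{1/2}\rfloor$ values of $t'$, this sequence follows the rotation by $\bar\alpha$ up to $O(T^{-1/2})$. Its discrepancy is thus $O(T^{-c})=o(h)$, and there are at least $chT$ admissible pairs $(t_k,m_k)$.

**Distance from other sign changes.** We claim that at least half of these pairs satisfy

$$
\sum_{t\le T,\ t\notin\{\tau_k,t_k,t_k+Q\}}\frac1{t\|\theta_k^\circ(t)\|}=O(\ell^{-3}/h). \tag{12}
$$

By (9), the times with $\|(t-\tau_k)\alpha^\circ\|>\sqrt h$ contribute $O(\ell/\sqrt h)$, which is small enough.

The other times include $\tau_k$ and do not depend on the pair. A difference $D$ between two of them satisfies $cD^{-\nu}\le2\sqrt h+O(D/T)$, so $D\ge c\ell^5$. The sum of their reciprocals, omitting $\tau_k$, is therefore $O(\ell^{-4})$.

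For a fixed $t$, different pairs give different values of $\theta_k^\circ(t)$ in $Q^{-1}\mathbb Z/\mathbb Z$. The average over pairs of $1/\|\theta_k^\circ(t)\|$, with the zero value omitted, is thus $O(Q\log Q/(hT))=O(\ell/h)$. Markov's inequality proves the claim. Fix a pair satisfying (12) for each $k$.

### B.4 A compact set with interior minimizers

Let $\Gamma$ be the truncated convex cone of points $(\phi,\alpha)$ given by

$$
\theta_k(t)=\theta_k^\circ(t)+\sigma\Big(\kappa_k-\frac tT\Big),\qquad 0\le\sigma\le\frac1{2T},\qquad \frac{t_k}T\le\kappa_k\le\frac{t_k+Q}T .
$$

Its *reference point* is $\sigma=1/(400T)$, $\kappa_k=0.3$. Replace $\zeta$ by the coordinates $\xi_k(t)=y_k(t)=e^{a_k+\lambda t}\zeta_k(t)$, for $t\in Z_k$. Define the compact set $\mathcal B$ by

$$
(\phi,\alpha)\in\Gamma,\qquad |\lambda-\lambda^\circ|\le\tfrac14\min_k\beta_k,\qquad |W_ka_k-\beta_k\ell|\le\tfrac12\beta_k\ell,\qquad |\xi|_\infty\le R.
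$$

The constant $R$ is chosen so that any sample in $Z_k$ with $|y|=R$ has loss larger than $1+\sum_{\text{pinned}}X^2$. By (6),

$$
c\ell\le a_k\le a_1\le\tfrac34\eta\ell. \tag{13}
$$

In particular $\zeta=O(T^{-c})$, so $\mathcal B$ lies in the coordinate neighborhood. Call a sample *ordinary* if it is not pinned, an anchor or a wall. All estimates below are uniform over $\mathcal B$ and over the choices in B.3.

**Ordinary samples.** For $t\le(\log\ell)^2$, (8) gives $|v|\ge ct^{-2}$. For larger $t$, (12) gives $\|\theta^\circ\|\ge h/t$, so $w=o(\|\theta^\circ\|)$. Moreover, $|\theta-\theta^\circ|\le1/(2T)\le\|\theta^\circ\|/2$. For these larger $t$, it follows that $|v|\ge\|\theta^\circ\|/2$ and $\operatorname{sgn}v=S(\theta)$. Hence

$$
\sum_{\text{ordinary}}\frac1{t|v|}=O(\ell^{-3}/h). \tag{14}
$$

At an anchor, $|v|\asymp h$ and $\operatorname{sgn}v=S(\theta)$. At both ordinary samples and anchors, we thus have

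$$
|v|\ge cht^{-2},\qquad |y|\ge T^c,\qquad |Y|=\lambda+\frac{a_k+O(\log\ell+\log t)}t=O(\ell). \tag{15}
$$

**Pinned samples.** At these samples, $v$ vanishes identically when $\alpha=\bar\alpha$ and $\zeta=0$. So $v$ and $\partial_\phi v$ are $O(1/T+|\zeta_1|+|\zeta_k|)$, which is $O(e^{-a_k})$ by (13). At fixed $\xi$, it follows that $y$ and its derivatives in $a$, $\lambda$ and $\phi$ are $O(1)$, while $\partial_\alpha y=O(T)$. If $\xi=0$, then $y=o(1)$.

We now exclude each part of the boundary of $\mathcal B$.

**The boundary of $\Gamma$.** Fix $(a,\lambda,\xi)$, and move along a segment, in unit time, from the reference point to any point of $\Gamma$. Then $\dot v=O(1/T)$ and $\dot\alpha=O(T^{-2})$. By (4), (14) and (15), the ordinary terms change by $O(\ell^{-2}/(hT))$ in total. The pinned terms change by $O(1/T)$.

At an anchor, (15) gives $(Y-X)\operatorname{sgn}(y)/\tau_k\asymp1$, and (9) shows that $|v|$ has derivative $\pi\dot\theta+o(1/T)$. Each anchor term therefore changes by $O(1/(hT))$. If the endpoint has $\sigma=1/(2T)$, then $\dot\theta_k(\tau_k)\ge c/T$, because $\kappa_k\ge0.01$. In that case each anchor term increases by at least $c/(hT)$.

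At a wall, $|v|=O(1/T)$ throughout $\Gamma$. At the reference point, $|v|\ge c/T$, and $y$ has the sign of the data by (11). Thus $Y\operatorname{sgn}X=\lambda+o(1)$ at the reference point, and nowhere in $\Gamma$ does $Y\operatorname{sgn}X$ exceed its reference value by more than $O(1/T)$. Since $\lambda<\lambda_*$, a wall term can decrease by at most $O(1/T)$. If $|v|\le e^{-\varepsilon T}$ at the endpoint, for a fixed $\varepsilon>0$, the term increases by a positive constant.

A minimizer over $\mathcal B$ therefore has $\sigma<1/(2T)$, and it satisfies

$$
|v|\ge e^{-o(T)}\quad\text{at every wall.} \tag{16}
$$

On the rest of $\partial\Gamma$, some wall has $v=w=O(e^{-\gamma t})$, contradicting (16).

**The boundary in $\xi$.** Starting from a minimizer, a variation of $\zeta$ of size $O(T^{-c})$ has $\dot v=O(T^{-c}e^{-\gamma t})$. By (15) and (16), every unpinned sample satisfies

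$$
\dot v/v=O\big(T^{-c}h^{-1}e^{-\gamma t/2}\big). \tag{17}
$$

Moving $\xi$ to zero thus changes the unpinned terms by $o(1)$ in total. If $|\xi|_\infty=R$, it decreases the pinned terms by at least $1-o(1)$. Hence $|\xi|_\infty<R$.

**The boundary in $a$ and $\lambda$.** Differentiate at a minimizer with $\xi$ fixed. The pinned terms contribute $O(1)$. By (17), the induced change of $\zeta$ contributes $o(1)$ to the other terms. The direct contribution of the walls is $O(1)$. Equations (4) and (15) now give

$$
\tfrac12\partial_{a_k}L_T=W_ka_k+\lambda\ell-\sum_t\frac{S(\theta_k)X_k}{t}+o(\ell),\qquad
\tfrac12\partial_\lambda L_T=KT\lambda-\sum_{k,t}S(\theta_k)X_k+o(T).
$$

By Lemma 1(b) and (10), the two sums are $\mu\Delta(d_k)\ell+o(\ell)$ and $KT\lambda^\circ+o(T)$. Therefore

$$
\tfrac12\partial_{a_k}L_T=W_ka_k-\beta_k\ell+(\lambda-\lambda^\circ)\ell+o(\ell),\qquad
\tfrac12\partial_\lambda L_T=KT(\lambda-\lambda^\circ)+o(T).
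$$

On each corresponding face of $\mathcal B$, moving inward strictly decreases the loss. All minimizers over $\mathcal B$ are thus interior.

### B.5 Completing the proof

Realize a minimizer by

$$
A=e^\lambda\operatorname{diag}\big(\mathrm{Rot}(\pi\alpha),r_1,\dots,r_{n-2}\big),\quad C=(0,1,1,\dots,1),\quad s_k=e^{a_k}(\cos\pi\phi_k,\sin\pi\phi_k,f_k)^\top ,
$$

where $\mathrm{Rot}$ denotes a planar rotation. The eigenvalues of $A$ are simple. Every nearby choice of $(A,C,s_1,\dots,s_K)$ therefore has outputs of the same form, with nearby coordinates. This proves local minimality in the full parameter space. Properties 1 and 3 follow from (13) and the construction.

Throughout $\mathcal B$, we have $L_T\ge KT(\lambda_*-\lambda)^2-o(T)\ge cT$. A model that outputs the leading term of (2) has loss $o(T)$ by Lemma 1. The minimum is therefore spurious. The minimum over $\partial\mathcal B$ is strictly larger than the minimum over $\mathcal B$, so a path of nonincreasing loss that starts near the minimizer cannot leave $\mathcal B$. This proves property 2.

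Finally, distinct fractions $P/Q$ differ by more than $2/T^2$, whereas $\alpha$ varies by at most $1/(2T^2)$ in $\Gamma$. For a fixed fraction, distinct pairs $(t_k,m_k)$ give phases that differ by at least $1/Q$ modulo 1, whereas $\phi_k$ varies by at most $1/(2T)$. We obtain at least $c(T/\ell)(hT)^K$ minima with different outputs, which exceeds the stated number for large $T$. ∎

## Appendix C. Proof of Theorem 3

It suffices to treat one trajectory. If $r=0$ or the output vanishes, then $y(t)=0$ for $t\ge2$ and the claim is immediate. Otherwise $y=e^{a+\lambda t}\sin\pi\theta(t)$, where $\theta(t)=\phi+\omega t$ and $a,\lambda,\phi$ are arbitrary.

Let $B=\sup|X|$, and let $\tilde Y$ be $Y$ clipped to $[-B,B]$. Then

$$
(Y-X)^2\ge(\tilde Y-X)^2\ge X^2-2\tilde YX.
$$

Fix $\varepsilon>0$. When $t\ge\varepsilon T$ and $\|\theta(t)\|\ge\varepsilon$, we have, uniformly in the parameters,

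$$
\tilde Y=S(\theta)f(t)+o(1),\qquad f(t)=\min\{B,\max(0,\lambda+a/t)\}.
$$

The other times number $O(\varepsilon T)+o(T)$. By Lemma 1(c), the partial sums of $S(\theta)X$ up to time $T$ are $o(T)$, uniformly in $\phi$. Since $f$ is bounded and monotone, summation by parts gives $\sum fS(\theta)X=o(T)$. Hence $\sum\tilde YX=O(\varepsilon T)+o(T)$. Letting $\varepsilon\to0$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

By Theorem 1, it suffices to consider $\bar\alpha=\alpha_*$ and $\lambda_*/3<\bar\lambda<\lambda_*$. Put $d=(1-\bar\lambda/\lambda_*)/2\in(0,\frac13)$, and write

$$
\delta_k(t)=\theta_k(t)-\theta_k^*(t)=\delta_k(0)+u_Tt/T,\qquad \delta_k(0)\in[-1,1].
$$

We first show that moving the phases toward those of the data decreases the loss.

**Lemma 3.** *Let $\psi_k(t)$ be affine functions with a common slope, and let $c_0\in(0,1)$ be independent of $T$. Suppose that, whenever $1\le t\le T$ and $\psi_k(t)\ne0$,*

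$$
\psi_k\delta_k<0,\qquad c_0|\psi_k|\le|\delta_k|,\qquad c_0/t\le|\delta_k|\le1-c_0 .
$$

*Suppose also that, for some $k$, $|\psi_k(t)|\ge c_0$ for all $t\le c_0T$. Then the model is not critical for large $T$.*

*Proof.* Rotating $A$ and the initial states within the dominant invariant plane realizes $\dot\theta_k=\psi_k$ and leaves the other modes fixed. The corresponding term of (4) is

$$
\frac{2\pi}t\,(Y-X)\,\frac{\psi\cos\pi\theta}{e^{-a-\lambda t}+|v|}.
$$

Because the sequence is bounded, $Y$ is bounded and any fixed number of initial terms contribute $O(1)$. Take $t$ large, with $\psi\ne0$.

If $\|\theta\|\ge c_0|\delta|/2$, then $|v|\ge\|\theta\|$ and the term is $O(1/t)$. These terms total $O(\ell)$.

Otherwise, let $m$ be the integer nearest to $\theta$. The number $\theta^*-m$ has the sign of $-\delta$, and its modulus lies between $c_0/(2t)$ and $1-c_0/2$. By (2),

$$
X=-(-1)^m\operatorname{sgn}(\delta)\big(\lambda_*+O(t^{-1}\log t)\big).
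$$

On the other hand, $|Y|\le\lambda+O(1/t)$ and $\bar\lambda<\lambda_*$. The term is therefore at most

$$
-\frac{c|\psi|}{t\,(\|\theta\|+e^{-c't})}.
$$

For the distinguished trajectory, this case includes all large $t\le c_0T$ with $\|\theta\|<c_0^3/2$. Apply Lemma 1(a) to $\mathbf 1\{\|\theta\|<c_0^3/2\}/(\|\theta\|+\varepsilon)$. Its mean tends to infinity as $\varepsilon\to0$. Hence $\dot L_T/\ell\to-\infty$. ∎

Equation (5) and Lemma 1(b) give

$$
\frac1K\sum_k\int_0^1\Delta(\delta_k(0)+u_Ts)\,ds\to\Delta(d)>0. \tag{18}
$$

Each integral is $O(1/|u_T|)$, so $u_T$ is bounded. Pass to a subsequence on which $u_T\to u$ and $\delta_k(0)\to\bar\delta_k$.

For a bounded sequence, Lemma 1(a) shows that $|Y-\bar\lambda S(\theta)|$ and $|y/(1+|y|)-S(\theta)|$ are negligible. Scaling $s_k$ gives $\dot y_k=y_k$, so (4) and Lemma 1(b) yield $\bar\lambda=\lambda_*\Delta(\bar\delta_k)$. Thus every $\bar\delta_k$ equals $d$ or $-d$.

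If $u=0$, apply Lemma 3 with $\psi_1=-\operatorname{sgn}\bar\delta_1$ and all other $\psi_k=0$ to get a contradiction. The remaining argument is symmetric in the sign of $\delta$, so assume $u>0$. Then (18) reads

$$
\sum_k\big(I_d(\bar\delta_k+u)-I_d(\bar\delta_k)\big)=0. \tag{19}
$$

Suppose that all $\bar\delta_k=-d$. Lemma 2 gives $u=(2+\sqrt2)d$. Each $\delta_k$ then crosses zero once, and $|\delta_k|\le(1+\sqrt2)d+o(1)$ stays away from 1. Let $t_k$ be the integer nearest to the zero of $\delta_k$, and take $\psi_k(t)=(t_k-t)/T$. For $t\ne t_k$, we have $\psi_k\delta_k<0$ and $|\delta_k|\ge u_T|\psi_k|/2$. Since $t_k\asymp T$, all hypotheses of Lemma 3 hold, which is again a contradiction.

Hence some $\bar\delta_k=d$. We must have $u\ge1-d$, since otherwise Lemma 3 applies with $\psi_k=-1$ and all other variations zero. By Lemma 2, this trajectory contributes a negative term to (19). Another trajectory must contribute a positive term. This requires $K\ge2$ and $u<(2+\sqrt2)d$.

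For $K=1$, the range $\lambda_*/3<\bar\lambda<\lambda_*$ is therefore impossible. For $K\ge2$, we obtain $d>1/(3+\sqrt2)$, and so

$$
\frac{\bar\lambda}{\lambda_*}=1-2d<\frac{1+2\sqrt2}7 .\qquad ∎
$$
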